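# How Large Can a Class of Quadratic Optimization Problems with Exact SDP Relaxations Be?

Claude

*Autonomous unpublished manuscript*

**Abstract** We call a cone of quadratic functions of $n$ variables exact if the SDP (semidefinite programming) relaxation has no gap for every problem built from its members, with any number of inequality constraints, any constant terms and a ball constraint. We ask how large the solid angle of an exact cone can be. For quadratic forms, the off-diagonal nonpositive class of Kim and Kojima has solid angle $2^{-n(n-1)/2}$. We prove that the largest possible value is $e^{-n+o(n)}$. This rate is attained by an explicit class that also has an exact SOCP (second order cone programming) relaxation. When linear terms are allowed, the largest solid angle lies between $e^{-1.046n}$ and $e^{-n+o(n)}$ for large $n$. Finally, for large $n$, an exact cone of quadratic forms defined by $N$ linear inequalities has solid angle at most $\exp(-cn^2/\log^2(2N))$.

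**Key words.** Nonconvex quadratic optimization problem, semidefinite programming relaxation, second order cone programming relaxation, solid angle, concentration of measure

## 1 Introduction

This paper deals with classes of quadratic optimization problems (QOPs) that are solved by their SDP relaxations however many constraints they have. Convex QOPs form one such class. Kim and Kojima [10], extending a result of Zhang [19], found another: it suffices that all off-diagonal coefficients become nonpositive after a common change of signs of the variables. They remarked that this OD-nonpositive class appears to be very small. We ask whether its smallness is unavoidable.

Many other sufficient conditions have appeared since. Sojoudi and Lavaei [15] gave sign conditions on a sparsity graph. For real data, these reduce to the condition of [10] when the graph is complete, and confine the data to a proper subspace otherwise. Kojima, Kim and Arima [12] recently studied classes whose exactness does not depend on the right-hand sides. Their basic classes are convex QOPs, sign-pattern QOPs and homogeneous QOPs with few constraints. Conditions based on rank-one generated cones or non-intersecting constraints [1, 11] depend on the constant terms. The results for random QOPs in [3, 18] limit the number of constraints. Cifuentes, Harris and Sturmfels [4] describe the objectives for which a fixed constraint system is relaxed exactly. To our knowledge, the largest possible size of an exact class has not been studied.

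We measure a class by its *volume*, the fraction of all directions in the data space that it contains. Both the OD-nonpositive class and the convex class have volume $e^{-\Theta(n^2)}$. For QOPs that include a Euclidean ball constraint, we prove the following.

- Without linear terms, the largest volume of an exact class is $e^{-n+o(n)}$. The rate is unchanged if we only require SDP solutions of rank at most $r=o(\sqrt{n/\log n})$.
- With linear terms, the largest volume lies between $e^{-\kappa n-o(n)}$ and $e^{-n+o(n)}$, where $\kappa=(5\sqrt5-7)/4=1.04508\ldots$. We do not determine the constant in this case.
- Without linear terms, an exact class defined by polynomially many linear inequalities has volume $\exp(-\Omega(n^2/\log^2n))$. Among such classes, that of [10] is therefore optimal up to a factor $O(\log^2 n)$ in the exponent.

Our upper bounds use Gaussian concentration, which was applied in [7, 16] to the different problem of approximating the positive semidefinite cone.

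Section 2 defines exact classes and their volume. Section 3 constructs two large classes, and Section 4 proves the upper bounds. Section 5 compares the classes and lists the remaining questions.

We write $\mathcal S^n$ for the $n\times n$ real symmetric matrices, where $n\ge2$, with $A\bullet B=\operatorname{tr}AB$ and $\|A\|^2=A\bullet A$. Distances between matrices refer to this norm. The orthogonal projector onto a subspace $U$ is $P_U$, and ";" stacks vectors in a column. The letters $c,c_1,c_2,\ldots$ denote positive absolute constants. A *GOE matrix* is a random symmetric matrix with independent entries on and above the diagonal, distributed as $N(0,2)$ and $N(0,1)$, respectively.

## 2 A general QOP, its SDP relaxation and exact classes

For $Q_p\in\mathcal S^n$, $q_p\in\mathbb R^n$, $\gamma_p\in\mathbb R$ and $\rho\ge0$, we study the QOP

$$\left.\begin{array}{ll}\text{minimize}&x^TQ_0x+2q_0^Tx\\ \text{subject to}&x^TQ_px+2q_p^Tx+\gamma_p\le0\ (1\le p\le m),\quad\|x\|^2\le\rho,\end{array}\right\}\tag{1}$$

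and its SDP relaxation

$$\left.\begin{array}{ll}\text{minimize}&Q_0\bullet X+2q_0^Tx\\ \text{subject to}&Q_p\bullet X+2q_p^Tx+\gamma_p\le0\ (1\le p\le m),\quad\operatorname{tr}X\le\rho,\quad X\succeq xx^T.\end{array}\right\}\tag{2}$$

An infeasible problem has value $+\infty$. If all $q_p=0$, we take $x=0$ in (2).

The ball constraint is an instance of the constraint $x^2\in\mathcal F$ of [10]. It is needed to make our question meaningful. Without it, all problems with $[Q_p]_{11}<0$ for every $p$ would have no gap simply because they are unbounded.

**Definition 2.1.** *A set $\mathcal C\subset\mathcal S^n\times\mathbb R^n$ is exact if (1) and (2) have the same optimal value for all $m$, all $\gamma_p$, all $\rho$ and all $(Q_p,q_p)\in\mathcal C$. A set $\mathcal K\subset\mathcal S^n$ is exact if $\mathcal K\times\{0\}$ is exact. It is $r$-exact if every feasible SDP (2) with data in $\mathcal K\times\{0\}$ has an optimal $X$ of rank at most $r$.*

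The feasible regions are compact, so 1-exact means the same as exact.

**Lemma 2.2.**

(i) *$\mathcal C$ is exact if and only if, whenever $X\succeq xx^T$, there is a $y$ with $\|y\|^2\le\operatorname{tr}X$ such that $y^TQy+2q^Ty\le Q\bullet X+2q^Tx$ for all $(Q,q)\in\mathcal C$.*

(ii) *$\mathcal K$ is $r$-exact if and only if, whenever $X\succeq0$, there is a $Y\succeq0$ with $\operatorname{rank}Y\le r$ and $\operatorname{tr}Y\le\operatorname{tr}X$ such that $Q\bullet Y\le Q\bullet X$ for all $Q\in\mathcal K$.*

(iii) *If $\mathcal C$ is exact, then so is its projection onto $\mathcal S^n$.*

Proof: The condition in (i) is clearly sufficient. For necessity, fix $(x,X)$ and finitely many members of $\mathcal C$. Put $\gamma_p=-Q_p\bullet X-2q_p^Tx$ and $\rho=\operatorname{tr}X$. Then (2) is feasible, hence so is (1). This gives a $y$ for the chosen members, and compactness of the ball gives one $y$ for all of $\mathcal C$. The proof of (ii) is the same, using the compact set $\{Y\succeq0:\operatorname{rank}Y\le r,\ \operatorname{tr}Y\le\operatorname{tr}X\}$.

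For (iii), apply (i) to $(0,R^2X)$ to obtain $y_R$. Let $y$ be a limit point of $y_R/R$ as $R\to\infty$. Then $Y=yy^T$ satisfies the condition in (ii). ∎

By the lemma, exactness and $r$-exactness pass to the closed convex conic hull. Accordingly, a *class* will mean a closed convex cone. Let $W$ be a GOE matrix of order $n$, and let $g$ be an independent standard normal vector. Define

$$\operatorname{vol}\mathcal K=\Pr(W\in\mathcal K),\qquad\operatorname{vol}\mathcal C=\Pr((W,g)\in\mathcal C).$$

The density of $W$ is proportional to $\exp(-\|W\|^2/4)$, so $\operatorname{vol}\mathcal K$ is the fraction of the unit sphere of $\mathcal S^n$ that lies in $\mathcal K$. Let $V_n$ and $V_n'$ be the suprema of the volumes of exact classes in $\mathcal S^n$ and in $\mathcal S^n\times\mathbb R^n$, respectively. Lemma 2.2(iii) gives $V_n'\le V_n$.

## 3 Large classes of QOPs with exact relaxations

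### 3.1 QOPs without linear terms

Let

$$\mathcal L=\left\{\begin{pmatrix}a&b^T\\b&C\end{pmatrix}:a\in\mathbb R,\ b\in\mathbb R^{n-1},\ C\succeq aI\right\}.$$

This cone is known in another context. By a theorem of Stern and Wolkowicz [17], it consists of the symmetric $Q$ for which $e^{-tQ}$ preserves the second order cone for all $t\ge0$. Matrices with nonpositive off-diagonal entries are related to the nonnegative orthant in the same way.

For $Q_p\in\mathcal L$ with blocks $a_p,b_p,C_p$, write $C_p-a_pI=R_p^TR_p$ and consider the SOCP

$$\left.\begin{array}{ll}\text{minimize}&a_0s+2b_0^Tz+\eta_0\\ \text{subject to}&a_ps+2b_p^Tz+\eta_p+\gamma_p\le0\ (1\le p\le m),\\&\|R_pz\|^2\le t\eta_p,\ \ \eta_p\ge0\ (0\le p\le m),\\&\|z\|^2\le t(s-t),\ \ 0\le t\le s\le\rho.\end{array}\right\}\tag{3}$$

It has $n+m+2$ variables even when the data are dense.

**Theorem 3.1.** *Suppose that $Q_p\in\mathcal L$ and $q_p=0$ $(0\le p\le m)$. Then (1), (2) and (3) have the same optimal value. If $(s,t,z,\eta)$ solves (3), then (1) is solved by $\hat x=0$ when $s=0$, and otherwise by*

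$$\hat x=\left(\sqrt{\hat t}\,;\ z/\sqrt{\hat t}\right),\qquad\hat t=\tfrac12\left(s+\sqrt{s^2-4\|z\|^2}\right).$$

Proof: Let $X=\begin{pmatrix}t&z^T\\z&Z\end{pmatrix}$ be feasible for (2). Put $s=\operatorname{tr}X$ and $\eta_p=(C_p-a_pI)\bullet Z$. Then $Q_p\bullet X=a_ps+2b_p^Tz+\eta_p$. Since $tZ\succeq zz^T$, we obtain a feasible solution of (3) with the same objective value.

Now let $(s,t,z,\eta)$ be feasible for (3). If $s=0$, then $z=0$, and $\hat x=0$ is feasible for (1) with no larger objective value. If $s>0$, then $\hat t$ is the larger root of $\tau(s-\tau)=\|z\|^2$. Hence $\hat t\ge t$, $\hat t>0$ and $\|\hat x\|^2=s$. Moreover,

$$\hat x^TQ_p\hat x=a_ps+2b_p^Tz+\|R_pz\|^2/\hat t\le a_ps+2b_p^Tz+\eta_p\quad(0\le p\le m).$$

Thus $\hat x$ is feasible for (1) with no larger objective value. As (2) is a relaxation of (1), the three values coincide. ∎

We use the following standard estimate to bound volumes from below.

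**Lemma 3.2.** *Let $C$ be a GOE matrix of order $n-1$ and $h$ an independent standard normal vector. Let $s,t\in\mathbb R$, $\sigma=\sqrt{4s^2+t^2}$ and $\tau\ge0$. Then*

$$\Pr\Big(\max_{\|u\|=1}(s\,u^TCu+t\,h^Tu)>\sigma(\sqrt n+\tau)\Big)\le e^{-\tau^2/2}.$$

Proof: The increment of the process between unit vectors $u$ and $u'$ has variance

$$4s^2\big(1-(u^Tu')^2\big)+t^2\|u-u'\|^2\le\sigma^2\|u-u'\|^2.$$

By the Sudakov–Fernique inequality, the expected maximum is at most $\sigma\,\mathbb E\|h\|\le\sigma\sqrt n$. The maximum is a $\sigma$-Lipschitz function of independent standard normal variables, so Gaussian concentration [2] gives the claim. ∎

**Theorem 3.3.** $\operatorname{vol}\mathcal L\ge\exp(-n-O(\sqrt n))$.

Proof: Let $a,b,C$ be the blocks of $W$. Lemma 3.2 with $(s,t,\tau)=(-1,0,1)$ shows that $C\succeq-2(\sqrt n+1)I$ with probability at least $1-e^{-1/2}$. The independent event $a\le-2(\sqrt n+1)$ has probability at least $cn^{-1/2}\exp(-(\sqrt n+1)^2)$. Together the two events imply $W\in\mathcal L$. ∎

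### 3.2 QOPs with linear terms

Let $e=(1;0)\in\mathbb R^n$. For an angle $\varphi$ and a unit vector $u\in\mathbb R^{n-1}$, define the orthonormal vectors

$$v=(\cos\varphi\,;\ u\sin\varphi),\qquad w=(-\sin\varphi\,;\ u\cos\varphi),$$

and the linear function

$$\psi_{\varphi,u}(Q,q)=\sin\varphi\,\sin2\varphi\;w^TQv-\cos2\varphi\;q^Tv.$$

Let $\mathcal L'$ be the class of pairs $(Q,q)$ with $\psi_{\varphi,u}(Q,q)\ge0$ for all $0\le\varphi\le\pi/4$ and all unit $u$.

**Theorem 3.4.** *The class $\mathcal L'$ is exact, and $\operatorname{vol}\mathcal L'\ge\exp(-\kappa n-o(n))$, where $\kappa=(5\sqrt5-7)/4$.*

Proof: *Exactness.* Call a pair *strict* if all the defining inequalities are strict. The pair $(-ee^T,-e)$ is strict, since it gives $\psi_{\varphi,u}=\frac12\sin\varphi\sin^22\varphi+\cos\varphi\cos2\varphi$.

Let $(Q,q)$ be strict, and let $Q$ have blocks $a,b,C$. Taking $\varphi=\pi/4$ shows that $C\succ aI$. Write a unit eigenvector for $\lambda_{\min}(Q)$ as $v=(\cos\varphi;u\sin\varphi)$ with $0\le\varphi\le\pi/2$. Comparing it with the unit vector $\tilde v=(\sin\varphi;u\cos\varphi)$ gives

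$$0\ge v^TQv-\tilde v^TQ\tilde v=(a-u^TCu)\cos2\varphi,$$

so $\varphi\le\pi/4$. Since $w^TQv=0$, strictness forces $q^Tv\ne0$.

We are thus in the easy case of the trust region problem [14]. The norm $\|(Q+\mu I)^{-1}q\|$ decreases from $\infty$ to $0$ as $\mu$ increases from $-\lambda_{\min}(Q)$ to $\infty$. Given $\bar\rho>0$, choose $\mu$ so that $S=Q+\mu I\succ0$ and $y=-S^{-1}q$ satisfies $\|y\|^2=\bar\rho$. On the compact convex set $\mathcal T=\{(z,Z):Z\succeq zz^T,\ \operatorname{tr}Z=\bar\rho\}$ we have

$$Q\bullet Z+2q^Tz-(y^TQy+2q^Ty)=S\bullet(Z-zz^T)+(z-y)^TS(z-y).$$

Hence, for a strict pair, the only minimizer of $Q\bullet Z+2q^Tz$ on $\mathcal T$ is $(y,yy^T)$.

Now let $(x,X)$ solve (2) with data in $\mathcal L'$. If $X=0$, then $x=0$ solves (1). Otherwise take $\bar\rho=\operatorname{tr}X$ and $\varepsilon>0$, and put

$$f_p(z,Z)=(Q_p-\varepsilon ee^T)\bullet(Z-X)+2(q_p-\varepsilon e)^T(z-x)\quad(0\le p\le m).$$

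By the minimax theorem, $\sum_p\lambda_pf_p(z,Z)$ has a saddle point $(\lambda^*,(z^*,Z^*))$, where $\lambda$ ranges over the unit simplex and $(z,Z)$ over $\mathcal T$. The coefficients of $\sum_p\lambda_p^*f_p$ form a strict pair, so $(z^*,Z^*)=(y,yy^T)$ for some $y$. This point also minimizes $\max_pf_p$, which vanishes at $(x,X)$. Therefore $f_p(y,yy^T)\le0$ for all $p$. Any limit point of $y$ as $\varepsilon\to0$ is feasible for (1) and attains the SDP value.

*Volume.* Let $a,b,C$ be the blocks of $W$, and write $g=(\xi;h)$. Expansion gives

$$\psi_{\varphi,u}(W,g)=\sin\varphi\left(-\tfrac a2\sin^22\varphi+H_\varphi(u)\right)-\xi\cos\varphi\cos2\varphi,$$

$$H_\varphi(u)=\tfrac12\sin^22\varphi\;u^TCu+\cos2\varphi\,(b\sin2\varphi-h)^Tu.$$

For each $\varphi$, Lemma 3.2 applies to $-H_\varphi$ with

$$\sigma^2=\sin^42\varphi+\cos^22\varphi\,(1+\sin^22\varphi)=1.$$

Apply it with $\tau=2\sqrt{\log n}$ at $n+1$ equally spaced angles in $[0,\pi/4]$. With probability tending to one, we also have

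$$|\partial H_\varphi(u)/\partial\varphi|\le2(\|C\|_{\rm op}+\|b\|+\|h\|)\le10\sqrt n$$

for all $\varphi$ and $u$, where $\|\cdot\|_{\rm op}$ is the spectral norm. Put $\nu=\sqrt n+3\sqrt{\log n}$. It follows that, with probability tending to one, $H_\varphi(u)\ge-\nu$ for all $\varphi\in[0,\pi/4]$ and all $u$.

Let $\beta=\max_{0\le\varphi\le\pi/4}\tan\varphi\cos2\varphi$. If in addition $a\le-2\nu$ and $\xi\le-\beta\nu$, then

$$\psi_{\varphi,u}(W,g)\ge\nu\cos2\varphi\,(\beta\cos\varphi-\sin\varphi\cos2\varphi)\ge0.$$

Since $a$, $\xi$ and $H$ are independent, $\operatorname{vol}\mathcal L'\ge\exp(-(1+\beta^2/2)n-o(n))$. Substituting $\zeta=\tan^2\varphi$ gives $\beta^2=\max_{0\le\zeta\le1}\zeta(1-\zeta)^2/(1+\zeta)^2$. The maximum occurs at $\zeta=\sqrt5-2$ and equals $(5\sqrt5-11)/2$. Thus $1+\beta^2/2=\kappa$. ∎

## 4 Upper bounds on the volume of exact classes

### 4.1 General classes

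The next theorem is our main result. It shows that no exact class improves on the exponential rate of $\mathcal L$.

**Theorem 4.1.** *For all $n\ge2$ and $r\ge1$, every $r$-exact class $\mathcal K\subset\mathcal S^n$ satisfies*

$$\operatorname{vol}\mathcal K\le\exp\left(-n+c_1(r^2n^2\log n)^{1/3}\right).$$

For a $k$-dimensional subspace $U\subset\mathbb R^n$, put

$$A_U=\frac knI-P_U,\qquad\delta_k(\mathcal K)=\mathbb E\operatorname{dist}(A_U,\mathcal K),$$

where the expectation is over a uniformly distributed $U$. We show that a large volume forces $\delta_k$ to be small, whereas exactness forces $\delta_k$ to be at least about one.

**Lemma 4.2.** *If $\mathcal K\subset\mathcal S^n$ is any class and $1\le k\le n/9$, then*

$$\operatorname{vol}\mathcal K\le\exp\left(-n\big(1-3\sqrt{k/n}\big)^2\,\delta_k(\mathcal K)^2\right).$$

Proof: The function $d=\operatorname{dist}(\cdot,\mathcal K)$ is convex, positively homogeneous and 1-Lipschitz. The matrix $W/\sqrt2$ is a standard normal vector in $\mathcal S^n$. Gaussian concentration [2] therefore gives

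$$\operatorname{vol}\mathcal K=\Pr(d(W)=0)\le\exp\left(-(\mathbb E\,d(W))^2/4\right).\tag{4}$$

Let $U$ be spanned by the eigenvectors of the $k$ smallest eigenvalues of $W$, and let $-\alpha$ be the expected average of these eigenvalues. By orthogonal invariance, $U$ is uniform and independent of the eigenvalues, and $\mathbb E[W\mid U]$ is invariant under the orthogonal maps that preserve $U$. Hence $\mathbb E[W\mid U]$ is a linear combination of $P_U$ and $I$. It has trace zero and acts as $-\alpha$ on $U$, so

$$\mathbb E[W\mid U]=\frac{\alpha n}{n-k}A_U.$$

Jensen's inequality yields

$$\mathbb E\,d(W)\ge\alpha\,\delta_k(\mathcal K).\tag{5}$$

It remains to estimate $\alpha$. The spectrum of $W$ has the same distribution as that of a symmetric tridiagonal matrix $T$ with $T_{ii}\sim N(0,2)$ and $T_{i,i+1}\sim\chi_{n-i}$, all independent [6]. Put $\ell=\lceil\sqrt{n/k}\rceil$, so that $k\ell\le2\sqrt{kn}\le n$. Split the first $k\ell$ coordinates into $k$ consecutive blocks of length $\ell$. On each block take the unit vector $u$ with alternating entries $\pm\ell^{-1/2}$. Since $\mathbb E\chi_j\ge\sqrt{j-1}$, each of these vectors satisfies

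$$\mathbb E\,u^TTu\le-2(1-1/\ell)\sqrt{n-k\ell}.$$

The $k$ vectors are orthonormal, so Ky Fan's minimum principle gives

$$\alpha\ge2\sqrt n\,(1-1/\ell-k\ell/n)\ge2\sqrt n\,\big(1-3\sqrt{k/n}\big).$$

Combine this with (4) and (5). ∎

**Lemma 4.3.** *If $\mathcal K\subset\mathcal S^n$ is an $r$-exact class, $n\ge3$, $k\ge1$ and $k+r\le n$, then*

$$\delta_k(\mathcal K)\ge\omega-c_2\sqrt{\frac{r(k+r)\log n}{n}},\qquad\text{where}\quad\omega=\frac{k/(k+r)-k/n}{\sqrt{1+1/(k+r)}}.$$

Proof: Write $f(U)=\operatorname{dist}(A_U,\mathcal K)$. We first show that *every* $(k+r)$-dimensional subspace $F$ contains a $k$-dimensional subspace $U$ with $f(U)\ge\omega$.

Apply Lemma 2.2(ii) to $X=P_F/(k+r)$ to obtain $Y$, and let $D=X-Y$. Then $D\bullet Q\ge0$ for all $Q\in\mathcal K$, and $\operatorname{tr}D\le1$. Since $X\bullet Y\ge0$ and $\|Y\|\le\operatorname{tr}Y\le1$, we have $\|D\|^2\le1+1/(k+r)$. As $\operatorname{rank}Y\le r$, there is a $k$-dimensional $U\subset F\cap\ker Y$. For every $Q\in\mathcal K$,

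$$\|D\|\,\|Q-A_U\|\ge-D\bullet A_U=D\bullet P_U-\frac kn\operatorname{tr}D\ge\frac k{k+r}-\frac kn.$$

Thus $f(U)\ge\omega$.

We pass from these special subspaces to typical ones by a net argument, as in Milman's proof of Dvoretzky's theorem. Fix $F$. Every $k$-dimensional $U\subset F$ satisfies $P_U=P_F-\sum_{i=1}^ru_iu_i^T$ for some orthonormal $u_i\in F$. The unit sphere of $F$ has an $n^{-2}$-net with at most $(3n^2)^{k+r}$ points. Group the subspaces $U$ according to the net points nearest to $u_1,\ldots,u_r$, and choose one subspace from each group. This gives a family $\mathcal N$ with $|\mathcal N|\le(3n^2)^{r(k+r)}$ such that every $U$ has a $U'\in\mathcal N$ with

$$\|P_U-P_{U'}\|\le4r/n^2\le4/n.$$

Let $O$ be uniformly distributed on $SO(n)$. Applying the first step to the subspace $OF$ gives

$$\max_{U\in\mathcal N}f(OU)\ge\omega-4/n\quad\text{for every }O.\tag{6}$$

For fixed $U$, the function $O\mapsto f(OU)$ is 2-Lipschitz in the Frobenius norm and has mean $\delta_k(\mathcal K)$. By concentration of measure on $SO(n)$ [13, Chapter 5], it exceeds its mean by $t$ with probability at most $e^{-cnt^2}$. A union bound gives

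$$\mathbb E\max_{U\in\mathcal N}f(OU)\le\delta_k(\mathcal K)+O\left(\sqrt{\frac{r(k+r)\log n}{n}}\right).$$

Comparison with (6) completes the proof. ∎

Proof of Theorem 4.1: Put $\varepsilon=(r^2\log n/n)^{1/3}$, so that the asserted bound is $\exp(-n+c_1\varepsilon n)$. It is trivial if $\varepsilon\ge1/c_1$. We may therefore assume that $\varepsilon$ is below a small absolute constant.

Let $k=\lceil r/\varepsilon\rceil$. Then $r\le k\le2r/\varepsilon$, and

$$\frac rk\le\varepsilon,\qquad\frac kn\le3\varepsilon^2,\qquad\frac{r(k+r)\log n}{n}\le4\varepsilon^2.$$

In particular, both lemmas apply. Lemma 4.3 gives $\delta_k(\mathcal K)\ge1-O(\varepsilon)$, and Lemma 4.2 then gives $\operatorname{vol}\mathcal K\le\exp(-n(1-O(\varepsilon)))$. ∎

Combining Theorem 4.1 with Section 3 and Lemma 2.2(iii), we obtain the following.

**Corollary 4.4.** *As $n\to\infty$,*

$$V_n=e^{-n+o(n)}\qquad\text{and}\qquad e^{-\kappa n-o(n)}\le V_n'\le e^{-n+o(n)}.$$

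*If $1\le r=o(\sqrt{n/\log n})$, the supremum of the volumes of $r$-exact classes in $\mathcal S^n$ is also $e^{-n+o(n)}$.*

A sufficient condition need not refer to a single class. The condition of [10], for example, allows any common sign vector, and one could also allow a common change of basis. When there are many constraints, $V_n$ controls all such conditions.

**Theorem 4.5.** *Fix $n$. Let $\pi_m$ be the probability that $m$ independent GOE matrices of order $n$ form an exact set. Then $\lim_{m\to\infty}\pi_m^{1/m}=V_n$.*

Proof: Every subset of an exact class is exact, so $\pi_m\ge V_n^m$.

For the other direction, identify a class with its intersection with the unit ball. By Lemma 2.2(ii), a Hausdorff limit of exact classes is exact. By Blaschke's selection theorem, the exact classes therefore form a compact metric space.

Fix $\varepsilon>0$. For each exact class $\mathcal K$, choose $\eta>0$ so that

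$$\mathcal K_\eta=\{Q:\operatorname{dist}(Q,\mathcal K)\le\eta\|Q\|\}$$

contains $W$ with probability at most $V_n+\varepsilon$. This is possible because $\mathcal K_\eta$ decreases to $\mathcal K$ as $\eta\to0$. Every class within Hausdorff distance $\eta$ of $\mathcal K$ lies in $\mathcal K_\eta$. By compactness, there are finitely many of these sets, say $J$, such that every exact class lies in one of them. An exact set generates an exact class, so $\pi_m\le J(V_n+\varepsilon)^m$. ∎

### 4.2 Classes defined by few linear inequalities

The OD-nonpositive class is defined by $n(n-1)/2$ linear inequalities. Any exact class with such a short description is far smaller than $\mathcal L$.

**Theorem 4.6.** *There are absolute constants $c_3>0$ and $n_0$ with the following property. If $n\ge n_0$ and the class $\mathcal K=\{Q\in\mathcal S^n:D_i\bullet Q\ge0\ (1\le i\le N)\}$ is exact, then*

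$$\operatorname{vol}\mathcal K\le\exp\left(-c_3\,n^2/\log^2(2N)\right).$$

Proof: We may assume that $\operatorname{vol}\mathcal K=e^{-\theta}>0$. Let $\widetilde W$ be $W$ conditioned on $\mathcal K$. Let $G$ be its mean, and let $2\sigma_j$ be the eigenvalues of its covariance operator on $\mathcal S^n$. The relative entropy of $\widetilde W$ with respect to $W$ equals $\theta$. Since the normal distribution maximizes entropy for a given covariance,

$$\theta\ge\tfrac14\|G\|^2+\tfrac12\sum_j(\sigma_j-1-\log\sigma_j).$$

Thus $\|G\|\le2\sqrt\theta$, and at most $2\theta/(\log2-\frac12)\le11\theta$ of the $\sigma_j$ are smaller than $1/2$. Let $\Pi$ be the orthogonal projection of $\mathcal S^n$ onto the span of the eigenvectors with $\sigma_j\ge1/2$.

The variable $Z_i=D_i\bullet\widetilde W$ is nonnegative, and it is log-concave because it is a marginal of a log-concave distribution. Such a variable satisfies $\mathbb EZ_i^2\le2(\mathbb EZ_i)^2$ [9]. Consequently,

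$$\|\Pi D_i\|\le(\operatorname{Var}Z_i)^{1/2}\le\mathbb EZ_i=D_i\bullet G.\tag{7}$$

Let $A=I/n-uu^T$, where $u=g/\|g\|$. Let $t$ be the maximum of $|(\Pi D_i)\bullet A|/\|\Pi D_i\|$ over all $i$ with $\Pi D_i\ne0$, and let $t=0$ if there is no such $i$. By (7), $tG+\Pi A\in\mathcal K$. Hence

$$\delta_1(\mathcal K)\le2\sqrt\theta\;\mathbb Et+\mathbb E\|A-\Pi A\|.\tag{8}$$

For $B\in\mathcal S^n$ with traceless part $B_0$, we have $g^TB_0g=-\|g\|^2\,(B\bullet A)$, and the two factors on the right are independent. For $s\ge2$, Gaussian hypercontractivity [8, Chapter 5] gives $(\mathbb E|g^TB_0g|^s)^{1/s}\le(s-1)\sqrt2\,\|B_0\|$. Since $\mathbb E\|g\|^{2s}\ge n^s$, it follows that

$$(\mathbb E|B\bullet A|^s)^{1/s}\le\sqrt2\,(s-1)\|B\|/n.\tag{9}$$

Taking $s=2+\log N$ gives $\mathbb Et\le N^{1/s}\sqrt2\,s/n=O(\log(2N)/n)$. Taking $s=2$ and summing the squares over an orthonormal basis of $\ker\Pi$ gives $\mathbb E\|A-\Pi A\|^2\le22\theta/n^2$. Thus (8) yields

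$$\delta_1(\mathcal K)=O\big(\sqrt\theta\,\log(2N)/n\big).$$

On the other hand, Lemma 4.3 with $k=r=1$ gives $\delta_1(\mathcal K)\ge1/\sqrt6-o(1)\ge1/3$ for $n\ge n_0$. Therefore $\theta\ge c_3n^2/\log^2(2N)$. ∎

## 5 Concluding discussions

(A) Table 1 collects the volumes. The entry for convex QOPs is the probability that a GOE matrix is positive semidefinite [5]. Every exact class is exponentially small, but the quadratic exponent of the two classical classes is avoidable. For the class of [10], Theorem 4.6 traces that exponent, up to logarithmic factors, to its description by few linear inequalities.

| Class | Without linear terms | With linear terms |
|---|---|---|
| OD-nonpositive, fixed sign vector | $2^{-n(n-1)/2}$ | $2^{-n(n+1)/2}$ |
| Convex | $3^{-(1+o(1))n^2/4}$ | $3^{-(1+o(1))n^2/4}$ |
| $\mathcal L$ and $\mathcal L'$, respectively | $e^{-n+o(n)}$ | at least $e^{-\kappa n-o(n)}$ |
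| Any exact class | at most $e^{-n+o(n)}$ | at most $e^{-n+o(n)}$ |

Table 1: Volumes of exact classes

(B) The upper bounds concern exactness for all constant terms in the presence of a Euclidean ball constraint. They do not limit conditions that use particular constant terms or a small number of constraints, and they do not apply to stronger relaxations.

(C) Three questions remain open here. The first is the exponential rate of $V_n'$, which we have only placed between $1$ and $1.04509$. The second is whether $\mathcal L$ has the largest volume for each fixed $n$. The third is whether $\log^2(2N)$ can be replaced by $\log(2N)$ in Theorem 4.6 when $N\le e^n$.
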